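\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ws}{W_{\mathrm{s}}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{Feasibility of Certificate Training in Discounted Iterative Learning Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the training problem in iterative learning model predictive control (MPC) with neural certificates has a solution. The certificate must be a Lyapunov function, bound a discounted cost, and fit the latest trajectory. We show that the first two requirements make it bound a different cost: the largest discounted sum along a subsequence of the stage costs. This gives a lower bound on the training error for every function class. For stabilizing certificates, tanh networks come arbitrarily close to the bound under regularity assumptions on the system and the data, provided that the certified region is not prescribed and its level is large enough. We then show that exact training can become impossible after finitely many iterations, whichever certificates are chosen. We give necessary and sufficient conditions for the existence of an infinite run in two settings: nonlinear systems with state costs, for every horizon under a compactness assumption, and unconstrained controllable linear-quadratic problems, for horizons above an explicit threshold. In both, infinite runs exist from all admissible initial states exactly when the discounted value function does not increase along optimal trajectories. Finally, under the same compactness assumption, we give a modified scheme that is asymptotically stable and keeps training feasible over unrestricted functions for every discount factor, once a strictly decreasing initial certificate is available.
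\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{terative} learning model predictive control (MPC) improves a controller by repeating a task and rebuilding the terminal set and cost from the recorded trajectories \cite{LMPC}. Hashimoto, Hashimoto, Kishida, and Takai \cite{source} represent both terminal components by one neural certificate. After every iteration, the certificate is trained to be non-increasing under a learned policy, to satisfy a discounted Bellman inequality under that policy, and to satisfy the reverse inequality along the latest trajectory. They prove that the cost does not increase between iterations, up to a term proportional to the errors in the two Bellman inequalities.

This guarantee is informative when the errors can be made small. A systematic way to enforce the conditions is left open in \cite{source}, which suggests further training when they fail. We ask the prior question: \emph{does a certificate exist, and if one exists at this iteration, will one exist at the next?}

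The answer can be negative even for a stable linear system without constraints. A discounted cost nearly ignores an expensive event in the distant future. A function that cannot increase must already be large before that event. Hence there is a floor under every certificate, and no certificate fits a trajectory whose cost is below the floor. Moreover, the controller may be unable to stay above the floor, because the same conditions force it to keep improving.

\textbf{Related works on iterative learning MPC:}
In \cite{LMPC}, the terminal cost is built explicitly from undiscounted costs-to-go, so its existence is not at issue. Fixed points are shown to be optimal under a constraint qualification in \cite{LMPCopt}, and \cite{MMLMPC} treats the exploration of several routes. The possibility that a learning algorithm has no next iterate is studied for policy iteration in \cite{PI}. There, a minimum may fail to be attained. Here, the constraints themselves become inconsistent.

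\textbf{Related works on discounted optimal control:}
Discounted optimal feedback need not be stabilizing. Sufficient conditions for stability are given in \cite{Postoyan,Gaitsgory} and, with model mismatch, in \cite{Moldenhauer}. Conditions of the form $J^*\le C\ell$ with $C<1/(1-\gamma)$ make the value function $J^*$ a Lyapunov function \cite{Gaitsgory}. The closest recent work is \cite{deBrusse}. It shows that the linear-quadratic condition $(1-\gamma)P\prec Q+K^\top RK$ is a conservative stability test, and it designs controllers with separate quadratic certificates for cost and stability. We prove that the non-strict versions of these two conditions are \emph{necessary and sufficient} for another property, the continued feasibility of training, even when certificates may be arbitrary functions.

\textbf{Related works on certificate functions:}
Neural Lyapunov and Lyapunov-barrier functions are trained in, e.g., \cite{Dawson,Mittal}. Value functions defined by a supremum over time serve as safety and stability certificates in \cite{Fisac,Gong}, and \cite{Jones} develops dynamic programming for general monotone recursions. The particular recursion that arises here produces the formula of Garling's sequence norm \cite{Garling}, with geometric weights. We estimate it by a threshold argument of the kind used for prophet inequalities \cite{SamuelCahn}.

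\textbf{Contributions:}
First, under a compactness assumption, we identify the least certificate (Theorem~\ref{th:least}). We bound the training error from below, and we show that the bound is exact for stabilizing neural certificates with a free certified region, under regularity assumptions (Theorem~\ref{th:error}).

Second, under the compactness assumption, we determine when some run of the scheme reaches the optimal cost (Theorem~\ref{th:floor}). We determine when any infinite run exists for state costs with any horizon (Theorem~\ref{th:state}), and for unconstrained controllable linear-quadratic problems with a sufficiently long horizon (Theorem~\ref{th:lq}). In both cases we bound the number of iterations before training fails.

Lastly, we modify the scheme so that, under the compactness assumption and from a strictly decreasing initial certificate, it is stable and always has a next certificate (Theorem~\ref{th:repair}).

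\section{Preliminaries}
\subsection{System Description}
Consider the system
\begin{equation}
x_{k+1}=f(x_k,u_k),\quad x_k\in\mathcal X\subseteq\mathbb R^n,\ u_k\in\mathcal U\subseteq\mathbb R^m,
\end{equation}
with an unsafe set $\mathcal A$, and let $\mathcal S=\mathcal X\setminus\mathcal A$. The map $f$ and the stage cost $\ell\ge0$ are continuous on $\mathbb R^n\times\mathbb R^m$, and $0\in\mathcal U$. The target $x_F\in\mathcal S$ satisfies $f(x_F,0)=x_F$ and $\ell(x_F,0)=0$, while $\ell(x,u)>0$ for $x\ne x_F$. We fix a discount factor $\gamma\in(0,1)$ and a level $c>0$, and write $H=1/(1-\gamma)$ and $[s]_+=\max\{s,0\}$.

A \emph{trajectory} is a solution $\bx=(x_k,u_k)_{k\ge0}$ that stays in $\mathcal S\times\mathcal U$. Its stage costs and costs-to-go are
\[
\ell_k=\ell(x_k,u_k),\qquad J_k=\sum_{i\ge0}\gamma^i\ell_{k+i}.
\]
It is \emph{monotone} if $J_{k+1}\le J_k<\infty$ for all $k$. The infimum of $J_0$ over trajectories from $x$ is denoted by $J^*(x)$, with $\inf\emptyset=\infty$. The following assumption is used only where stated.

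\begin{assumption}\label{as:compact}
For every $a\ge0$, the set $\{(x,u)\in\mathcal S\times\mathcal U\mid\ell(x,u)\le a\}$ is compact.
\end{assumption}

\subsection{Goal of this paper}
We first state the conditions of \cite{source} without restricting the function class.

\begin{definition}
A \emph{certificate} is a function $V:\mathcal X\to[0,\infty]$ that vanishes exactly at $x_F$, whose region $\Omega=\{V\le c\}$ lies in $\mathcal S$, and that has a policy $\pi:\Omega\to\mathcal U$ with the following property. For all $x\in\Omega$, the state $x^+=f(x,\pi(x))$ is in $\mathcal X$ and
\begin{align}
V(x^+)&\le V(x),\label{lyap}\\
\ell(x,\pi(x))+\gamma V(x^+)&\le V(x).\label{bell}
\end{align}
It is \emph{stabilizing} if every trajectory of $\pi$ from $\Omega$ converges to $x_F$. It \emph{fits} a trajectory $\bx$ if, for all $k$, we have $x_k\in\Omega$ and
\begin{equation}
V(x_k)\le\ell_k+\gamma V(x_{k+1}).\label{fit}
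\end{equation}
If all of this holds after constants $\delta_1,\delta_2\ge0$ are added to the right-hand sides of (\ref{bell}) and (\ref{fit}), respectively, we call $V$ a \emph{$(\delta_1,\delta_2)$-certificate for $\bx$}.
\end{definition}

Given a certificate and a horizon $N\ge1$, the MPC problem at the state $x$ is
\begin{equation}\label{mpc}
\begin{split}
V_N(x)=\inf\ &\sum_{i=0}^{N-1}\gamma^i\ell(y_i,v_i)+\gamma^NV(y_N)\\
\text{s.t.}\ &y_0=x,\quad y_{i+1}=f(y_i,v_i),\\
&(y_i,v_i)\in\mathcal S\times\mathcal U,\quad y_N\in\Omega.
\end{split}
\end{equation}
A \emph{closed loop} is a trajectory that applies the first input of some global minimizer at every time.

\begin{definition}
A \emph{run of length $M\le\infty$} from $x_s$ starts with a certificate $V^0$ satisfying $V^0(x_s)\le c$. For each integer $1\le j\le M$, it contains a closed loop $\bx^j$ from $x_s$ generated with $V^{j-1}$, and a certificate $V^j$ that fits $\bx^j$. We write $J^j$ for the cost $J_0$ of $\bx^j$.
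\end{definition}

Our goal is to find the smallest possible error $\delta_1+\delta_2$ and to decide when an infinite run exists.

\begin{remark}\label{rem:source}
In \cite{source}, conditions (\ref{lyap}) and (\ref{bell}) are displayed with separate infima over the input. The loss function and the proofs there use one policy for both, as we do. The error $\delta_1$ is a function of the state in \cite{source}, and our constant is a bound for it on $\Omega$. Further requirements, such as a network architecture or nested regions, can only remove certificates. All our negative results therefore apply to them.
\end{remark}

\section{Construction of Certificates}
In this section, we identify the cost that a certificate actually bounds and use it to compute the smallest training error.

\subsection{The least certificate}
Conditions (\ref{lyap}) and (\ref{bell}) together say that $V(x)\ge\Phi(\ell(x,\pi(x)),V(x^+))$, where
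\[
\Phi(l,z)=\max\{z,\ l+\gamma z\}.
\]
The map $\Phi(l,\cdot)$ is increasing and $1$-Lipschitz. For a nonnegative sequence $(\ell_k)$, define
\begin{align}
G_k&=\sup_{k\le k_0<k_1<\cdots}\ \sum_{i\ge0}\gamma^i\ell_{k_i},\label{G}\\
\Lambda&=\inf_{\tau\ge0}\Big(H\tau+\sum_{k\ge0}[\ell_k-\tau]_+\Big).\notag
\end{align}
In (\ref{G}), a skipped time step does not advance the discount. For integer $H$, the number $\Lambda$ is the supremum of the sums of $H$ terms of the sequence (see \cite{Ogryczak}).

\begin{lemma}\label{lem:seq}
\begin{enumerate}
\item[(a)] $G_k=\Phi(\ell_k,G_{k+1})$. Every nonnegative sequence with $z_k\ge\Phi(\ell_k,z_{k+1})$ for all $k$ satisfies $z_0\ge G_0$.
\item[(b)] $G_0\ge J_0$. If $J_0<\infty$, equality holds if and only if $(J_k)$ is non-increasing.
\item[(c)] $\Lambda/(1+\gamma)\le G_0\le\Lambda$, and both constants are sharp.
\end{enumerate}
\end{lemma}
\begin{proof}
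(a) Splitting the supremum into the cases $k_0>k$ and $k_0=k$ gives the recursion. For any subsequence, $z_0\ge z_{k_0}$ and
\[
z_{k_i}\ge\ell_{k_i}+\gamma z_{k_i+1}\ge\ell_{k_i}+\gamma z_{k_{i+1}}.
\]
Iterating gives $z_0\ge G_0$.

(b) The choice $k_i=i$ gives $G_0\ge J_0$. Omitting only the index $k$ gives $G_0\ge J_0+\gamma^k(J_{k+1}-J_k)$, so equality forces $J_{k+1}\le J_k$. For the converse, use (a) with $z_k=J_k$.

(c) The upper bound follows from $\ell_k\le\tau+[\ell_k-\tau]_+$. For the lower bound, let $G_0<\infty$ and $\tau=(1-\gamma)G_0$. By (a), $(G_k)$ is non-increasing and
\[
\ell_k\le G_k-\gamma G_{k+1}\le\tau+\gamma(G_k-G_{k+1}).
\]
Hence $\sum_k[\ell_k-\tau]_+\le\gamma G_0$ and $\Lambda\le(1+\gamma)G_0$. A constant sequence has $G_0=\Lambda$. A sequence consisting of at least $H$ copies of $1-\gamma$, then a single $1$, and then zeros has $G_0=1$ and $\Lambda=1+\gamma$.
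\end{proof}

For the value $\gamma=0.8$ used in \cite{source}, $G_0$ is thus within a factor $1.8$ of the sum of the five largest stage costs, however late they occur.

Let $W(x)$ be the infimum of $G_0$ over all trajectories from $x$. Let $\Ws(x)$ be the infimum over those that converge to $x_F$. Then $J^*\le W\le\Ws$.

\begin{theo}\label{th:least}
Every certificate satisfies $V\ge W$ on $\Omega$, and every stabilizing certificate satisfies $V\ge\Ws$ on $\Omega$. Under Assumption~\ref{as:compact}, the infima defining $J^*$ and $W$ are attained when finite, and $W$ is itself a certificate.
\end{theo}
\begin{proof}
By (\ref{lyap}), a trajectory of $\pi$ that starts in $\Omega$ stays there. Lemma~\ref{lem:seq}(a), applied to the values of $V$ along it, gives both inequalities.

Both $J_0$ and $G_0$ are suprema of continuous functions of finitely many $(x_k,u_k)$. They are therefore lower semicontinuous under pointwise convergence. Since $\ell_k\le\gamma^{-k}J_0\le\gamma^{-k}G_0$, Assumption~\ref{as:compact} makes their sublevel sets compact, and finite infima are attained. In particular, $W$ vanishes only at $x_F$. Let $\pi(x)$ be the first input of a minimizer of $G_0$ from $x$. Then
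\[
W(x)=\Phi(\ell_0,G_1)\ge\Phi(\ell_0,W(x_1)),
\]
which gives (\ref{lyap}) and (\ref{bell}).
\end{proof}

\subsection{The smallest training error}
For a trajectory $\bx$ of finite cost, define
\begin{equation}\label{dstar}
\delta^*=(1-\gamma)\sup_{k\ge0}\,[\Ws(x_k)-J_k]_+.
\end{equation}
The next assumption is needed only to construct networks.

\begin{assumption}\label{as:reg}
\begin{enumerate}
\item[(i)] $\mathcal X$ is bounded and $\mathcal S$ is open.
\item[(ii)] $\mathcal U$ lies in the closure of its interior, and $0\in\operatorname{int}\mathcal U$. For no $x\in\mathcal S$ is $f(x,\cdot)$ constant on a nonempty open subset of $\mathcal U$.
\item[(iii)] $f$ is differentiable at $(x_F,0)$ with a stabilizable linearization, and $\ell(x,u)=O(|x-x_F|^2+|u|^2)$ there.
\end{enumerate}
\end{assumption}

\begin{theo}\label{th:error}
Let $\bx$ be a trajectory of finite cost.
\begin{enumerate}
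\item[(a)] Every stabilizing $(\delta_1,\delta_2)$-certificate for $\bx$ has $\delta_1+\delta_2\ge\delta^*$. Without the stabilizing property, the bound holds with $W$ in place of $\Ws$ in (\ref{dstar}).
\item[(b)] Let Assumption~\ref{as:reg} hold. Suppose that $(\ell_k)$ is bounded, that $x_k\to x_F$, that the $x_k$ are distinct and differ from $x_F$, and that $c>\sup_kJ_k+H\delta^*$. Then, for every $\delta>\delta^*$, there is a stabilizing $(0,\delta)$-certificate $V=w^\top w$ for $\bx$ in which $w$ and $\pi$ are tanh networks with one hidden layer.
\end{enumerate}
\end{theo}
\begin{proof}
(a) Iterating the relaxed form of (\ref{fit}) and using $V(x_k)\le c$ gives
\begin{equation}\label{upper}
V(x_k)\le J_k+H\delta_2.
\end{equation}
Along the trajectory of $\pi$ from $x_k$, the values of $V+H\delta_1$ satisfy the hypothesis of Lemma~\ref{lem:seq}(a). Thus $V(x_k)+H\delta_1$ is at least $W(x_k)$, and at least $\Ws(x_k)$ in the stabilizing case. Combining this with (\ref{upper}) proves (a).

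(b) We connect the data to the target by nearly optimal paths that avoid the data, and give $V$ a narrow well at each point of these paths. Take $x_F=0$.

\emph{Step 1: A local certificate.} Let $K_0$ be a stabilizing gain for the linearization. By Assumption~\ref{as:reg}, a large multiple $q(x)=x^\top P_0x$ of a quadratic Lyapunov function has the following property. There are $a\in(0,1)$ and $\beta,r_0>0$ such that, if $q(x)\le r_0$ and $|u-K_0x|\le\beta|x|$, then $x\in\mathcal S$, $u\in\operatorname{int}\mathcal U$, and
\begin{equation}\label{local}
\ell(x,u)+q(f(x,u))\le(1-a)q(x).
\end{equation}
Since $G_0\le\sum_k\ell_k$, this gives $\Ws\le q$ near $0$. Hence $\Ws(x_k)\to0$.

\emph{Step 2: Values on the data.} Choose $\delta'\in(\delta^*,\delta)$ with $\sup_kJ_k+H\delta'<c$. For an integer $T$, set
\[
b_k=\sum_{i=k}^{\max\{k,T\}}\gamma^{i-k}(\ell_i+\delta').
\]
Then $b_k\ge\delta'$ and $\sup_kb_k<c$. For each fixed $k$, we have $b_k\to J_k+H\delta'>\Ws(x_k)$ as $T\to\infty$. Only finitely many $k$ satisfy $\Ws(x_k)>\delta'/2$. We can therefore fix $T$ such that
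\[
\sigma=\inf_k\,(b_k-\Ws(x_k))>0.
\]
Since $q(x_k)\to0$, there are numbers
\[
0<r_1<r_2<\min\{r_0,\delta',\sigma,q(x_0),\dots,q(x_T)\}
\]
such that no $q(x_k)$ lies in $[r_1,r_2]$. The set $\mathcal I=\{k\mid q(x_k)>r_2\}$ is finite and contains $0,\dots,T$.

\emph{Step 3: Disjoint paths.} For a finite path, define $G_0$ by padding its stage costs with zeros. This value is continuous in the inputs and does not grow under truncation. For each $k\in\mathcal I$, the definition of $\Ws$ gives a finite path in $\mathcal S$ from $x_k$ to $\{q<r_1\}$ with $G_0<b_k-r_2$.

These conditions are open in the inputs. They thus hold on a product of nonempty open subsets of $\operatorname{int}\mathcal U$. By Assumption~\ref{as:reg}(ii), the inputs that send a given state into a given finite set form a nowhere dense subset of $\operatorname{int}\mathcal U$. Choosing the inputs one at a time, we can therefore make all states of all paths distinct, including their initial states.

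Choose $r_1<r<r'<r_2$ such that no state of a path has $q\in[r,r']$. Cut each path at its first entry into $\{q<r\}$. Write the resulting path from $x_k$ as $y_0,\dots,y_L$, with inputs $v_i$. Put $b(y_0)=b_k$, $b(y_L)=q(y_L)$, and
\[
b(y_i)=\Phi(\ell(y_i,v_i),b(y_{i+1}))+\epsilon,\qquad 0<i<L.
\]
Then $\Phi(\ell(y_0,v_0),b(y_1))\le G_0+r_2+L\epsilon<b_k$ for small $\epsilon>0$. Consequently,
\begin{equation}\label{strictpath}
\Phi(\ell(y_i,v_i),b(y_{i+1}))<b(y_i)<c,\qquad0\le i<L.
\end{equation}
All nonterminal states of the paths lie outside $E=\{q\le r'\}$.

\emph{Step 4: A smooth certificate.} Since $r'<c$, there is a smooth nondecreasing function $\varphi$ with $\varphi(s)=s$ on $[0,r]$, $\varphi=c+2$ on $[r',\infty)$, and $\varphi'\ge1$ wherever $\varphi\le c+1$. On $E$, set $\bar V=\varphi\circ q$ and $\bar\pi(x)=K_0x$. If $0\ne x\in E$ and $\bar V(x)\le c+1$, then (\ref{local}) gives
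\[
\bar V(x)-\bar V(x^+)\ge q(x)-q(x^+)>\ell(x,K_0x).
\]

Next, treat each path backward, for $i=L-1,\dots,0$. Near $y_{i+1}$, the function $\bar V$ is already defined and continuous, with $\bar V(y_{i+1})=b(y_{i+1})$. By (\ref{strictpath}), there is a closed ball in $\mathcal S$ centered at $y_i$ on which
\[
\Phi(\ell(x,v_i),\bar V(f(x,v_i)))<b(y_i).
\]
Take these balls disjoint from each other and from $E$. On this ball, set $\bar\pi=v_i$. Choose $\bar V$ smooth there, with $b(y_i)=\bar V(y_i)\le\bar V\le c+2$ and $\bar V=c+2$ near the boundary. Outside $E$ and the balls, set $\bar V=c+2$ and extend $\bar\pi$ smoothly.

The set $\mathcal C=\{\bar V\le c+1\}$ is a compact subset of $\mathcal S$, and $\bar\pi(\mathcal C)\subset\operatorname{int}\mathcal U$. For $0\ne x\in\mathcal C$, we have shown that
\begin{equation}\label{strict}
\Phi\big(\ell(x,\bar\pi(x)),\bar V(f(x,\bar\pi(x)))\big)<\bar V(x).
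\end{equation}
For $k<T$, we have $\bar V(x_k)=b_k=\ell_k+\delta'+\gamma\bar V(x_{k+1})$. For $k\ge T$, either $\bar V(x_k)=b_k=\ell_k+\delta'$ or $\bar V(x_k)=q(x_k)<\delta'$. Thus (\ref{fit}) holds with error $\delta'$, and $\sup_k\bar V(x_k)<c$.

\emph{Step 5: Networks.} The map $\bar w(x)=\sqrt{\bar V(x)/q(x)}\,P_0^{1/2}x$ equals $P_0^{1/2}x$ near $0$. It is therefore smooth, and $\bar V=\bar w^\top\bar w$. Tanh networks with one hidden layer are dense in $C^1$ on compact sets \cite{Hornik}. Approximate $\bar w$ and $\bar\pi$ on a ball centered at $0$ that contains $\mathcal X$, and subtract the values at $0$ from the output biases. For any $\epsilon>0$, this gives networks with
\[
|w(x)-\bar w(x)|+|\pi(x)-\bar\pi(x)|\le\epsilon|x|\quad\text{on }\mathcal X.
\]
Let $V=w^\top w$ and take $\epsilon$ small. Since $|\bar w(x)|/|x|$ is bounded away from zero on $\mathcal X\setminus\{0\}$, the function $V$ vanishes only at $0$. Its region $\Omega$ is a compact subset of $\mathcal C$ that contains the data, and (\ref{fit}) holds with error $\delta$. On $\mathcal C$, the policy $\pi$ takes values in $\mathcal U$ and leads to states in $\mathcal S$.

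On the compact set $\mathcal C\cap\{q\ge r\}$, inequality (\ref{strict}) persists for $(V,\pi)$. On $\{0<q\le r\}$, it follows from (\ref{local}), because $V/q$ is uniformly close to $1$ there. Hence (\ref{lyap}) and (\ref{bell}) hold. Finally, $V(x)-V(x^+)$ is continuous on the compact invariant set $\Omega$ and positive away from $0$. It is summable along each trajectory of $\pi$, so these trajectories converge to $0$.
\end{proof}

Under the hypotheses of (b), $\delta^*$ is therefore the exact infimum of $\delta_1+\delta_2$ over stabilizing certificates, both for networks and for arbitrary functions. The region constructed above is small. If a larger region is prescribed, the lower bound remains valid, but we do not claim that it is exact.

\section{Theoretical Properties}
In this section, we study whole runs. We use the following standard MPC estimates.

\begin{lemma}\label{lem:mpc}
For any certificate, every closed loop satisfies $J_t\le V_N(x_t)$. Moreover, for $x\in\Omega$,
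\begin{equation}\label{rollout}
V_N(x)\le\ell(x,\pi(x))+\gamma V(x^+)\le V(x).
\end{equation}
\end{lemma}
\begin{proof}
Shift a minimizer by one step and append $\pi$. By (\ref{lyap}) and (\ref{bell}), this gives $V_N(x_t)\ge\ell_t+\gamma V_N(x_{t+1})$, and iteration proves the first claim. For (\ref{rollout}), apply $\pi$ for $N$ steps and use (\ref{bell}) repeatedly.
\end{proof}

Together with Theorem~\ref{th:least} and (\ref{upper}), the lemma shows that every run satisfies
\begin{equation}\label{chain}
W(x_s)\le V^j(x_s)\le J^j\le V^{j-1}(x_s)\le c,\quad1\le j\le M.
\end{equation}

\subsection{Performance cost}
By (\ref{chain}), the cost in a run exceeds the optimal cost by at least
\[
\Delta=W(x_s)-J^*(x_s).
\]

\begin{theo}\label{th:floor}
Let Assumption~\ref{as:compact} hold, and let $N\ge1$ and $J^*(x_s)\le c$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Delta=0$.
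\item[(b)] Some optimal trajectory from $x_s$ is monotone.
\item[(c)] Some infinite run from $x_s$ satisfies $J^j\to J^*(x_s)$.
\end{enumerate}
\end{theo}
\begin{proof}
By (\ref{chain}), (c) implies (a). If (a) holds, a minimizer of $G_0$ has $J^*(x_s)\le J_0\le G_0=J^*(x_s)$. It is optimal, and it is monotone by Lemma~\ref{lem:seq}(b).

Suppose that (b) holds for $\bx$. Its tails are optimal and monotone, so $J^*(x_k)=W(x_k)=J_k\le c$ for all $k$. Hence the certificate $W$ fits $\bx$. Since $W\ge J^*$, problem (\ref{mpc}) with $V=W$ has value at least $J^*(x_t)$ at $x_t$. The next $N$ steps of $\bx$ attain this value. Thus $V^j=W$ and $\bx^j=\bx$ form an infinite run, which proves (c).
\end{proof}

\begin{remark}
A long horizon can cause immediate failure. Fix $V^0$ and suppose that its region is a neighborhood of $x_F$. Suppose also that some trajectory from $x_s$ converges to $x_F$ with cost $J_0<W(x_s)$. For all large $N$, Lemma~\ref{lem:mpc} gives $J^1\le J_0+\gamma^Nc<W(x_s)$. Then no certificate fits the first closed loop.
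\end{remark}

\subsection{Recursive feasibility of training for state costs}
Theorem~\ref{th:floor} leaves open whether a cautious choice of certificates could keep the cost above the floor forever. The next theorem shows that condition (\ref{lyap}) can prevent this.

\begin{theo}\label{th:state}
Let Assumption~\ref{as:compact} hold, let $\ell(x,u)=\ell(x)$, and let $N\ge1$. An infinite run exists from every $x_s$ with $J^*(x_s)\le c$ if and only if
\begin{equation}\label{statecond}
(1-\gamma)J^*(x)\le\ell(x)\quad\text{whenever }J^*(x)\le c.
\end{equation}
If (\ref{statecond}) fails at $x_s$, then every run from $x_s$ has length
\begin{equation}\label{statebound}
M\le\frac{1}{\log(1/\gamma)}\log\frac{c-H\ell(x_s)}{J^*(x_s)-H\ell(x_s)}.
\end{equation}
\end{theo}
\begin{proof}
Suppose that (\ref{statecond}) holds. Along an optimal trajectory from $x_s$, we have $J_k=J^*(x_k)$. Induction gives $J_{k+1}=(J_k-\ell_k)/\gamma\le J_k\le c$. Theorem~\ref{th:floor} now yields an infinite run.

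Conversely, (\ref{chain}), Lemma~\ref{lem:mpc}, and (\ref{lyap}) give, in every run,
\[
V^j(x_s)\le J^j\le\ell(x_s)+\gamma V^{j-1}(x_s).
\]
Therefore,
\[
J^*(x_s)-H\ell(x_s)\le V^j(x_s)-H\ell(x_s)\le\gamma^j(c-H\ell(x_s)).
\]
If (\ref{statecond}) fails at $x_s$, the left-hand side is positive, and (\ref{statebound}) follows.
\end{proof}

\begin{remark}
If $f(x,0)=x$ for all $x$, then standing still costs $H\ell(x)$, so (\ref{statecond}) holds. The vehicle model and cost in the experiments of \cite{source} have this form. The obstruction is therefore absent from those experiments.
\end{remark}

\subsection{Recursive feasibility of training for quadratic costs}
Let $\mathcal S=\mathbb R^n$, $\mathcal U=\mathbb R^m$, and $x_F=0$. Let
\[
f(x,u)=Ax+Bu,\qquad\ell(x,u)=x^\top Qx+u^\top Ru,
\]
where $(A,B)$ is controllable and $Q,R\succ0$. Assumption~\ref{as:compact} holds, and $J^*(x)=x^\top Px$ with $P\succ0$. With $\tilde R=R+\gamma B^\top PB$, the unique optimal feedback has the gain $K=-\gamma\tilde R^{-1}B^\top PA$. Define
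\begin{gather*}
F=\sqrt\gamma\,(A+BK),\qquad D=\sqrt\gamma\,B\tilde R^{-1/2},\\
\Gamma_p=\sum_{k<p}F^kDD^\top(F^\top)^k.
\end{gather*}
The Riccati equation reads $P-F^\top PF=Q+K^\top RK$, so $F$ is Schur stable. Also, $\Gamma_p\succeq\Gamma_n\succ0$ for $p\ge n$. We can thus fix an integer $p\ge n$ such that
\[
\varepsilon=\|\Gamma_p^{-1/2}F^p\,\Gamma_\infty^{1/2}\|\le1/40.
\]
We also fix $\kappa$ such that every $x$ can be steered to $0$ in $n$ steps at a discounted cost of at most $\kappa J^*(x)$. Neither $p$ nor $\kappa$ depends on $x_s$, on $c$, or on the certificates. The certificates may be nonconvex or discontinuous.

\begin{theo}\label{th:lq}
In this setting, let $N\ge2p$ and $J^*(x_s)\le c$. An infinite run from $x_s$ exists if and only if the sequence $J^*((A+BK)^kx_s)$ is non-increasing. Otherwise $\Delta>0$, and every run from $x_s$ has length
\begin{equation}\label{lqbound}
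M\le2^{I+3}c/\Delta,
\end{equation}
where $I\ge1$ is any integer with $\gamma^{Ip}\kappa c\le\Delta/2$. In particular, infinite runs exist from all $x_s$ with $J^*(x_s)\le c$ if and only if
\begin{equation}\label{lqcond}
(1-\gamma)P\preceq Q+K^\top RK.
\end{equation}
\end{theo}
\begin{proof}
By the Riccati equation, (\ref{lqcond}) is equivalent to $(A+BK)^\top P(A+BK)\preceq P$. In view of Theorem~\ref{th:floor}, it suffices to prove (\ref{lqbound}) for a run of finite length $M\ge1$ when $\Delta>0$.

For a trajectory of finite cost from $x_s$, put
\begin{align*}
e_k&=\gamma^{k/2}\tilde R^{1/2}(u_k-Kx_k),\\
\xi_k&=\gamma^{k/2}\big(x_k-(A+BK)^kx_s\big).
\end{align*}
Then $\xi_0=0$ and $\xi_{k+1}=F\xi_k+De_k$. Completing the square in each stage cost gives
\begin{equation}\label{energy}
\gamma^k(J_k-J^*(x_k))=\sum_{l\ge k}|e_l|^2.
\end{equation}
The boundary term vanishes because the cost is finite and $Q\succ0$. For the trajectory $\bx^j$, define
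\[
g^j=\sum_{k\ge0}|e_k^j|^2,\qquad a_i^j=\sum_{k<ip}|e_k^j|^2,
\]
and let $S_i=\sum_{j=1}^Ma_i^j$. By (\ref{chain}) and (\ref{energy}), $\Delta\le g^j\le c$.

\emph{Step 1: Joining successive trajectories.} Fix $1\le j<M$ and $i\ge0$, and let $t=ip$. Put $d=\xi^j_{t+p}-F^p\xi_t^{j+1}$. By linearity, $d$ is reachable from $0$ with an input of norm at most $(a^j_{i+1})^{1/2}+(a_i^{j+1})^{1/2}$. The same number therefore bounds $|\Gamma_\infty^{-1/2}d|$. Hence some input $\rho$ of length $p$ steers $0$ to $F^pd$ and satisfies
\begin{equation}\label{rho}
|\rho|=|\Gamma_p^{-1/2}F^pd|\le\varepsilon\Big(\sqrt{a^j_{i+1}}+\sqrt{a_i^{j+1}}\Big).
\end{equation}
Consider the input that equals $e^{j+1}$ on $[0,t)$, zero on $[t,t+p)$, $e^j+\rho$ on $[t+p,t+2p)$, and $e^j$ afterward. Its states agree with those of $\bx^{j+1}$ up to time $t$, and with those of $\bx^j$ from time $t+2p$ on. Since $N\ge2p$ and $V^j$ fits $\bx^j$, its segment on $[t,t+N]$ is feasible in (\ref{mpc}) at $x_t^{j+1}$.

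By (\ref{upper}), $V^j(x^j_{t+N})\le J^j_{t+N}$. Lemma~\ref{lem:mpc} then shows that $J^{j+1}$ is at most the cost of the joined trajectory. By (\ref{energy}), this gives
\[
g^{j+1}\le a_i^{j+1}+g^j-a^j_{i+1}+2|\rho|\sqrt{a^j_{i+2}}+|\rho|^2.
\]
Using (\ref{rho}) and the inequality of arithmetic and geometric means, we obtain
\begin{align*}
a^j_{i+1}\le{}&g^j-g^{j+1}+a_i^{j+1}\\
&+(\varepsilon+2\varepsilon^2)(a^j_{i+1}+a_i^{j+1})+2\varepsilon a^j_{i+2}.
\end{align*}

\emph{Step 2: Summing over iterations.} Sum over $j=1,\dots,M-1$ and add the inequality $a^M_{i+1}\le g^M$. Since $(S_i)$ is nondecreasing and $4\varepsilon+4\varepsilon^2\le1/8$, the result is
\[
S_{i+1}\le c+S_i+S_{i+2}/8.
\]
We have $S_0=0$ and $S_i\le Mc$, so $Z=\sum_{i\ge1}2^{-i}S_i$ is finite. Multiplying the last inequality by $2^{-i-1}$ and summing over $i\ge0$ gives $Z\le c+Z/2+Z/4$. Thus $Z\le4c$, and $S_I\le2^{I+2}c$.

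\emph{Step 3: Bounding the tails.} Steering to $0$ is always feasible in (\ref{mpc}). Lemma~\ref{lem:mpc} and Theorem~\ref{th:least} therefore give
\[
J_k^j\le\kappa J^*(x_k^j)\le\kappa V^j(x_k^j)\le\kappa c.
\]
By (\ref{energy}), $g^j-a_I^j\le\gamma^{Ip}\kappa c\le\Delta/2$. Hence $a_I^j\ge\Delta/2$ for every $j$, and $M\Delta/2\le S_I\le2^{I+2}c$.
\end{proof}

Condition (\ref{lqcond}) can be much more restrictive than stability. For Example~1 of \cite{deBrusse}, its strict version is reported to hold for $\gamma\ge0.97$, whereas the optimal feedback is stabilizing for all $\gamma>0.12$.

\subsection{Stability and feasibility of a modified scheme}
Condition (\ref{lyap}) cannot simply be dropped without losing the Lyapunov property of the certificate. We keep it, and instead use one recursion in the certificate, the fitting condition, and the MPC objective. For $\eta\in(0,1]$, let
\[
\Phi_\eta(l,z)=\max\{z+\eta l,\ l+\gamma z\}.
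\]
An \emph{$\eta$-certificate} is a certificate that is lower semicontinuous, is continuous at $x_F$, and satisfies $V(x)\ge\Phi_\eta(\ell(x,\pi(x)),V(x^+))$ on $\Omega$. We replace (\ref{fit}) by
\begin{equation}\label{fit2}
V(x_k)\le\Phi_\eta(\ell_k,V(x_{k+1})).
\end{equation}
The modified MPC minimizes $z_0$ subject to the constraints in (\ref{mpc}) and
\begin{equation}\label{mpc2}
\begin{gathered}
z_i\ge z_{i+1}+\eta\ell(y_i,v_i),\quad z_i\ge\ell(y_i,v_i)+\gamma z_{i+1},\\
i=0,\dots,N-1,\qquad z_N\ge V(y_N).
\end{gathered}
\end{equation}
This adds $N+1$ real variables and no integer variables.

For a trajectory, let $G^\eta$ be the increasing limit of $\Phi_\eta(\ell_0,\cdot)\circ\dots\circ\Phi_\eta(\ell_T,\cdot)(0)$ as $T\to\infty$. Let $W_\eta(x)$ be its infimum over trajectories from $x$. Since $\Phi(l,z)\le\Phi_\eta(l,z)\le\Phi(l,z)+\eta l$, we have
\begin{equation}\label{Geta}
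J_0\le G_0\le G^\eta\le G_0+\eta\sum_k\ell_k.
\end{equation}

\begin{theo}\label{th:repair}
Let Assumption~\ref{as:compact} hold and let $N\ge1$. Start the modified scheme from an $\eta$-certificate with $V^0(x_s)\le c$. Whichever $\eta$-certificates are chosen to fit the data in the sense of (\ref{fit2}), the following hold at every iteration $j\ge1$.
\begin{enumerate}
\item[(a)] The MPC problem has a minimizer at every time, $x_F$ is asymptotically stable, and $x_t^j\to x_F$.
\item[(b)] Some $\eta$-certificate fits $\bx^j$ and has a region that contains all earlier regions.
\item[(c)] $J^{j+1}\le G^\eta(\bx^{j+1})\le G^\eta(\bx^j)$. The choice $V^j=W_\eta$ is admissible and gives $G^\eta(\bx^{j+1})=W_\eta(x_s)$.
\end{enumerate}
Moreover, $W_{\eta'}(x_s)\to\Ws(x_s)$ as $\eta'\downarrow0$.
\end{theo}
\begin{proof}
(a) Let $V=V^{j-1}$, and let $V_N^\eta$ be the value of the modified problem. The objective dominates each predicted stage cost, and $V\ge\ell(\cdot,\pi(\cdot))$ on $\Omega$. Assumption~\ref{as:compact} and lower semicontinuity thus show that $\Omega$ is compact and that every feasible problem has a minimizer. The argument of Lemma~\ref{lem:mpc} gives recursive feasibility, $V^\eta_N\le V$ on $\Omega$, and
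\begin{equation}\label{descent}
V^\eta_N(x_t)\ge\Phi_\eta(\ell_t,V^\eta_N(x_{t+1})).
\end{equation}
For $x_0\in\Omega$, it follows that $\sup_t\ell_t\le V(x_0)$ and $\eta\sum_t\ell_t\le V(x_0)$. By Assumption~\ref{as:compact}, $\ell$ is bounded away from zero on $\mathcal S\times\mathcal U$ when the state is outside any given neighborhood of $x_F$. These facts and the continuity of $V$ at $x_F$ prove stability and convergence.

(b) The compactness argument of Theorem~\ref{th:least} shows that $W_\eta$ is lower semicontinuous and is attained when finite. It also gives
\[
W_\eta(x)=\min_{u\in\mathcal U}\Phi_\eta(\ell(x,u),W_\eta(f(x,u))),\quad x\in\mathcal S,
\]
where $W_\eta=\infty$ outside $\mathcal S$. Following the policy of any $\eta$-certificate $V$ shows that $W_\eta\le V$ on $\Omega$. Thus $W_\eta$ is continuous at $x_F$, and it is an $\eta$-certificate with the largest possible region. By (\ref{descent}), $W_\eta(x_t^j)\le V^\eta_N(x_t^j)\le c$. The equation for $W_\eta$ now gives (\ref{fit2}).

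(c) The map $\Phi_\eta(l,\cdot)$ is increasing and $1$-Lipschitz. Iterating (\ref{fit2}) therefore gives $V^j(x_s)\le G^\eta(\bx^j)+V^j(x_T^j)$, and the last term tends to zero by (a). By (\ref{descent}), $G^\eta(\bx^{j+1})\le V^j(x_s)$. These inequalities and (\ref{Geta}) prove (c).

Finally, a finite value of $G^{\eta'}$ makes the stage costs summable, so $W_{\eta'}\ge\Ws$. Take a trajectory from $x_s$ that converges to $x_F$ and has $G_0\le\Ws(x_s)+\epsilon$. From a late time $T$ on, follow the policy of $V^0$ instead. The new tail has undiscounted cost at most $V^0(x_T)/\eta\le\epsilon$. The resulting trajectory has summable stage costs and $G_0\le\Ws(x_s)+2\epsilon$. Apply (\ref{Geta}) with $\eta'$, let $\eta'\downarrow0$, and then let $\epsilon\downarrow0$.
\end{proof}

By Theorem~\ref{th:least} and (\ref{upper}), a run of the original scheme with stabilizing certificates always has $J^j\ge\Ws(x_s)$. For small $\eta$, the modified scheme can therefore match any such run to arbitrary accuracy. This statement concerns unrestricted certificates and does not address the convergence of a training algorithm.

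\section{Examples}
In this section, we give two examples that can be checked by hand. Both use $\gamma=0.8$, as in \cite{source}.

\subsection{A braking vehicle}
Let $x=(y,v)\in\mathcal S=\mathbb R^2$ and
\[
y^+=y+0.1v,\qquad v^+=v+0.1u,\qquad|u|\le1,
\]
with $\ell=|x|^2$, $x_F=0$, and $x_s=(0,4)$. Every trajectory from $x_s$ satisfies
\[
|v_k-4|\le0.1k,\qquad|y_k-0.4k|\le0.005k(k-1).
\]
Summing the resulting upper bounds on $\gamma^k\ell_k$ gives $J_0\le136.528<137$. On the other hand, $y_k\ge8$ for $35\le k\le46$, so
\[
W(x_s)\ge64\,\frac{1-0.8^{12}}{0.2}>298.
\]
Thus no certificate fits \emph{any} trajectory from $x_s$, for any level $c$. Theorem~\ref{th:error}(a) gives $\delta_1+\delta_2>32$, which is twice the initial stage cost.

Exact training remains impossible if (\ref{lyap}) and (\ref{bell}) may use different inputs, as mentioned in Remark~\ref{rem:source}. Indeed, $35$ steps with the inputs for (\ref{lyap}) lead to a state of $\Omega$ with $V<137$. Apply the inputs for (\ref{bell}) during the next $12$ steps. Since $\ell\ge64>0.2\cdot137$, these inputs also decrease $V$ and keep the state in $\Omega$. Summing (\ref{bell}) then gives $V>298$ at step $35$, a contradiction.

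\subsection{A stable linear system}
Let $x=(y,v)$ and $f(x,u)=(3v,u)$, without constraints. Take $\ell=|x|^2+u^2$, $x_s=(0,1)$, and $c=12$. The function $V^0=y^2+9v^2$ is a stabilizing certificate with $\pi=0$. It fits the convergent trajectory generated by $u=v/2$, so the scheme starts with zero training error.

For every $N\ge1$, the unique MPC solution is $u=0$. The first closed loop is optimal and reaches the target in two steps. Its costs-to-go are $8.2,\ 9,\ 0,\dots$. However, every trajectory from $x_s$ has $\ell_1\ge9$, so $W(x_s)\ge9>8.2=J^1$. No certificate fits this closed loop.

\section{Summary and Future Direction}
In this paper, we showed that a function that is both non-increasing and a discounted cost bound must dominate the subsequence cost (\ref{G}). Under the stated assumptions, this yields the smallest training error of a stabilizing neural certificate. It also yields exact conditions for infinite runs with state costs, and with linear dynamics and quadratic costs at long horizons. Using one recursion throughout the scheme restores the feasibility of training. Two questions remain open: when infinite runs exist for input-dependent costs and short horizons, and how large the smallest training error is when the certified region is prescribed.

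\begin{thebibliography}{99}
\bibitem{LMPC} U.~Rosolia and F.~Borrelli, ``Learning model predictive control for iterative tasks. A data-driven control framework,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~7, pp.~1883--1896, 2018.
\bibitem{source} W.~Hashimoto, K.~Hashimoto, M.~Kishida, and S.~Takai, ``Reference-free iterative learning model predictive control with neural certificates,'' arXiv:2507.14025, 2025.
\bibitem{LMPCopt} U.~Rosolia, Y.~Lian, E.~T. Maddalena, G.~Ferrari-Trecate, and C.~N. Jones, ``On the optimality and convergence properties of the iterative learning model predictive controller,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~1, pp.~556--563, 2023.
\bibitem{MMLMPC} W.~Hashimoto, K.~Hashimoto, and M.~Kishida, ``MM-LMPC: Multi-modal learning model predictive control via mode-specific terminal design and bandit-based exploration,'' arXiv:2609.15623, 2026.
\bibitem{PI} M.~Granzotto, O.~Lindamulage De~Silva, R.~Postoyan, D.~Ne\v{s}i\'c, and Z.-P. Jiang, ``Robust stability and near-optimality for policy iteration: For want of recursive feasibility, all is not lost,'' \emph{IEEE Trans. Autom. Control}, 2024.
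\bibitem{Postoyan} R.~Postoyan, L.~Bu\c{s}oniu, D.~Ne\v{s}i\'c, and J.~Daafouz, ``Stability analysis of discrete-time infinite-horizon optimal control with discounted cost,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~6, pp.~2736--2749, 2017.
\bibitem{Gaitsgory} V.~Gaitsgory, L.~Gr\"une, M.~H\"oger, C.~M. Kellett, and S.~R. Weller, ``Stabilization of strictly dissipative discrete time systems with discounted optimal control,'' \emph{Automatica}, vol.~93, pp.~311--320, 2018.
\bibitem{Moldenhauer} R.~H. Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c, and M.~Granzotto, ``Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality,'' arXiv:2604.08521, 2026.
\bibitem{deBrusse} J.~de~Brusse, J.~Daafouz, M.~Granzotto, R.~Postoyan, and D.~Ne\v{s}i\'c, ``Discounted LQR: Stabilizing (near-)optimal state-feedback laws,'' arXiv:2508.19599, 2025.
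\bibitem{Dawson} C.~Dawson, Z.~Qin, S.~Gao, and C.~Fan, ``Safe nonlinear control using robust neural Lyapunov-barrier functions,'' in \emph{Proc. Conf. Robot Learning}, 2021.
\bibitem{Mittal} M.~Mittal \emph{et al.}, ``Neural Lyapunov model predictive control: Learning safe global controllers from sub-optimal examples,'' arXiv:2002.10451, 2020.
\bibitem{Fisac} J.~F. Fisac, N.~F. Lugovoy, V.~Rubies-Royo, S.~Ghosh, and C.~J. Tomlin, ``Bridging Hamilton-Jacobi safety analysis and reinforcement learning,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2019.
\bibitem{Gong} Z.~Gong and S.~Herbert, ``Robust control Lyapunov-value functions for nonlinear disturbed systems,'' arXiv:2403.03455, 2024.
\bibitem{Jones} M.~Jones and M.~M. Peet, ``A generalization of Bellman's equation with application to path planning, obstacle avoidance and invariant set estimation,'' \emph{Automatica}, vol.~127, 2021.
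\bibitem{Garling} D.~J.~H. Garling, ``Symmetric bases of locally convex spaces,'' \emph{Studia Math.}, vol.~30, pp.~163--181, 1968.
\bibitem{SamuelCahn} E.~Samuel-Cahn, ``Comparison of threshold stop rules and maximum for independent nonnegative random variables,'' \emph{Ann. Probab.}, vol.~12, no.~4, pp.~1213--1216, 1984.
\bibitem{Ogryczak} W.~Ogryczak and A.~Tamir, ``Minimizing the sum of the $k$ largest functions in linear time,'' \emph{Inf. Process. Lett.}, vol.~85, no.~3, pp.~117--122, 2003.
\bibitem{Hornik} K.~Hornik, ``Approximation capabilities of multilayer feedforward networks,'' \emph{Neural Netw.}, vol.~4, no.~2, pp.~251--257, 1991.
\end{thebibliography}
\end{document}
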